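# Perpetual Overshooting in Targeted Maximum Likelihood Learning: A Sharp Threshold for the Integrated Squared Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Targeted maximum likelihood estimation (TMLE) debiases a plug-in estimator by repeatedly tilting an initial density. Li and Gan studied its convergence in models whose densities share a common upper bound, and observed that an update can *overshoot* a root of the estimating equation. We determine how far that bound can be relaxed for the parameter $\int p^2$ on a cube, with the exponential submodel and log-likelihood loss. First, a bounded initial density is not enough. We construct one from which every update overshoots, the densities converge in $L^1$ to a non-root, and every second estimate grows doubly exponentially. Second, we find the exact threshold. Let the true density $p_0$ be bounded with positive efficiency bound, and let the initial density be independent of the sample, with $L^2$ error at most $n^{-\beta}$, $1/4<\beta<1/2$. The critical value of its supremum is

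$$\frac{\beta\,\mathrm{Var}_{P_0}\{p_0(O)\}}{2\|p_0-1\|_2}\;n^{\beta}\log n .$$

With any smaller constant, TMLE converges to a root with probability tending to one. With any larger constant, some initial density makes it overshoot forever with probability tending to one. At twice the critical constant, every iterate can fail to be $\sqrt n$-consistent, although the one-step estimator from the same initial density is efficient.

## 1 Introduction

Plug-in estimators inherit bias from the density estimate on which they are built. TMLE [2] corrects this bias by maximizing the likelihood along a submodel whose score is the influence function, and repeating until the fitted parameter vanishes. The exponential submodel [3] is a natural choice, because each update is then a convex problem.

Li and Gan [1] treat this procedure as an optimization algorithm. Their Theorems 1 and 4 state that the fitted parameters tend to zero and the iterates converge to a root of the estimating equation. Among their hypotheses, all densities in the model share one upper bound, and every update lands in the interior of the model. Together these constrain the whole trajectory, whereas a user controls only its starting point. They also identify overshooting, leave open the conditions that produce it, and suggest step-size control and root tracking as remedies.

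We study these questions for the integrated squared density, a classical semiparametric problem [4] and a standard example for TMLE [5, 6]. The analysis in [5, §5.2] also works in a uniformly bounded model. Hou et al. [7, §5.2] warn that infinitely many updates might take a density estimate out of its Donsker class, and analyze a single update. Liu, Lopatto and Malenica [8] derive convergence and efficiency from conditions on the initial estimate. They do so for weighted treatment effects along the universal least favorable path of [9], with nuisance estimates bounded away from zero and one. We know of no earlier divergence example, or sharp condition for convergence, for the integrated squared density.

**Our contributions** All results concern this parameter, with the exponential submodel unless stated otherwise.

- **Perpetual Overshooting.** From a suitable bounded initial density, the fitted parameters are summable and the iterates converge in $L^1$, yet the estimating equation is never solved and the estimates are unbounded (Theorem 1). This can occur with probability one at every sample size.
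- **Sharp Threshold.** Under Assumptions 1 and 2, we find the supremum of the initial density up to which convergence is guaranteed, including its leading constant (Theorems 2 and 3). Nothing is assumed about later iterates.
- **Safeguards.** In the same setting, root tracking and the universal path can both leave first-order bias (Theorem 4). Truncating the initial density once gives convergence and efficiency (Corollary 1).

## 2 Preliminaries on the Integrated Squared Density

**Notation** Let $\nu$ be Lebesgue measure on $\mathcal O=[0,1]^m$. Integrals and norms $\|\cdot\|_r$ refer to $\nu$, and $\|\cdot\|_\infty$ is the supremum. The observations $O_1,\dots,O_n$ have empirical measure $\mathbb P_n$. We write $a\sim b$ for $a/b\to1$.

The target and its influence function are

$$\Psi(p)=\int p^2,\qquad D^*_\Psi(p)=2\{p-\Psi(p)\}.$$

A density $p$ is a *root* if $\mathbb P_nD^*_\Psi(p)=0$, that is, if $\mathbb P_np=\Psi(p)$. The one-step estimator from an initial density $p_n^0$ is

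$$\hat\psi_n^{\rm os}=\Psi(p_n^0)+\mathbb P_nD^*_\Psi(p_n^0).$$

Theorem 1 is deterministic. The other main results use two assumptions.

**Assumption 1 (Truth).** *The observations are i.i.d. from $P_0$, with a fixed density $p_0\le M$, and $\sigma^2:=\mathrm{Var}_{P_0}\{p_0(O)\}>0$.*

Put $\psi_0=\Psi(p_0)$, $\mu=\int p_0^3$ and $\rho=\|p_0-1\|_2$. Then $\sigma^2=\mu-\psi_0^2$, $\rho>0$ and $M\ge1$.

**Assumption 2 (Initial Density).** *Fix $\beta\in(1/4,1/2)$ and put $\delta=n^{-\beta}$. The density $p_n^0$ is nonrandom, positive and bounded, and $\|p_n^0-p_0\|_2\le\delta$.*

A density fitted on an independent sample is covered by conditioning. An estimator is *efficient* if it equals $\psi_0+\mathbb P_nD^*_\Psi(p_0)+o_P(n^{-1/2})$. With $\Delta=p_n^0-p_0$,

$$\hat\psi_n^{\rm os}-\psi_0=\mathbb P_nD^*_\Psi(p_0)+2(\mathbb P_n-P_0)\Delta-\|\Delta\|_2^2 .$$

Hence $\hat\psi_n^{\rm os}$ is efficient however large $\|p_n^0\|_\infty$ is. We measure this supremum on the scale

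$$H_n(\theta)=\theta\,\frac{\sigma^2}{\rho}\,\frac{L}{\delta},\qquad L=\log(1/\delta).$$

## 3 Warm-up: The TMLE Recursion

We use [1, Algorithm 1] with log-likelihood loss and the exponential submodel [1, Eq. (5)], in the model of all bounded densities:

$$p_n^k(\epsilon)\propto p_n^k\,e^{\epsilon D^*_\Psi(p_n^k)},\qquad \epsilon_n^k=\arg\max_{\epsilon\in\mathbb R}\mathbb P_n\log p_n^k(\epsilon),\qquad p_n^{k+1}=p_n^k(\epsilon_n^k).$$

It is convenient to drop the normalization. Let $f_0$ be a positive multiple of $p_n^0$, and set

$$f_{k+1}=f_ke^{s_kf_k},\qquad Z_k=\int f_k,\qquad y_k=\mathbb P_nf_k .$$

Then $p_n^k=f_k/Z_k$ and $\epsilon_n^k=s_kZ_k/2$, where $s_k$ maximizes the log-likelihood gain

$$\Lambda_k(s)=sy_k-\log\Big(Z_k^{-1}\int f_ke^{sf_k}\Big).$$

This function is strictly concave unless $f_k$ is a.e. constant. Its derivative has the sign of

$$F_k(s)=\int f_ke^{sf_k}(y_k-f_k).\tag{1}$$

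So $s_k$, when it exists, is the unique zero of $F_k$. It has the sign of $\mathbb P_nD^*_\Psi(p_n^k)=2F_k(0)/Z_k^2$.

**Definition 1 (Overshooting).** *Update $k$ overshoots if $p_n^k(\epsilon)$ is a root for some $\epsilon$ strictly between $0$ and $\epsilon_n^k$.*

This implies overshooting in the sense of [1, Definition 4]. By the intermediate value theorem it occurs whenever $s_ks_{k+1}<0$.

Here is the heuristic behind our examples. Suppose $f_k$ has a plateau of small volume $v$ and large height $h_k$, and the rest of the space contributes about $G>0$ to (1). Then $vh_kh_{k+1}\approx G$. The height therefore alternates around the value $\sqrt{G/v}$ that would solve the estimating equation. Taller plateaus force shorter steps, so a succession of them can keep the rest of the density from ever being corrected.

## 4 Main Results

### 4.1 Vanishing steps without a root

**Definition 2 (Perpetual Overshooting).** *A run overshoots perpetually if:*

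1. *every update exists and overshoots, and $\sum_k|\epsilon_n^k|<\infty$;*
2. *$p_n^k$ converges pointwise and in $L^1$ to a density $p_n^\infty\in L^2$, but $\inf_k|\mathbb P_nD^*_\Psi(p_n^k)|>0$ and $\mathbb P_nD^*_\Psi(p_n^\infty)>0$;*
3. *$\Psi(p_n^{2j})\to\Psi(p_n^\infty)$, while $\Psi(p_n^{2j+1})\ge\exp(100^j)$ for all $j\ge1$.*

**Theorem 1 (Divergence from a Bounded Start).** *Let $b$ be a positive bounded density and $\mathcal O'\subset\mathcal O$ a set of positive measure. Let $c_0,\eta>0$ and $1\le r<\infty$. There are a set $S\subset\mathcal O'$ with $\nu(S)\le\eta$ and a positive bounded density $p^0$ with $\|p^0-b\|_r\le\eta$ such that the following holds. For every $n$ and every sample that avoids $S$ and satisfies $\mathbb P_nD^*_\Psi(b)\ge c_0$, the run from $p^0$ overshoots perpetually.*

**Example 1.** Let $b=3/2$ on $[0,1/2]$ and $b=1/2$ on $\mathcal O'=(1/2,1]$. Every sample in $[0,1/2]$ has $\mathbb P_nD^*_\Psi(b)=1/2$. If the sets in the proof are consecutive intervals, then $p^0$ is a step function of bounded variation, bounded away from zero. From this single initial density, TMLE overshoots perpetually with probability one, for every $n$ and every $P_0$ supported on $[0,1/2]$.

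A stopping rule based on small $|\epsilon_n^k|$, or on small $L^1$ changes, eventually accepts such a run. The iterates are not uniformly bounded, so the hypotheses of [1] fail along it. Thus those hypotheses cannot be replaced by upper bounds on the truth and the initial density.

### 4.2 Convergence below the threshold

**Theorem 2 (Convergence).** *Let Assumptions 1 and 2 hold, and let $\|p_n^0\|_\infty\le H_n(\theta)$ for a fixed $\theta\in(0,1/2)$. With probability tending to one, uniformly over such $p_n^0$, the iterates converge in supremum norm to a root $p_n^*$, and*

$$|\Psi(p_n^*)-\hat\psi_n^{\rm os}|\le\delta^{\,2-2\min(\theta,1/3)-o(1)}.$$

*The convergence is geometric in $k$, with constants that may depend on the sample. If $\beta\{1-\min(\theta,1/3)\}>1/4$, then $\Psi(p_n^*)$ is efficient.*

The last condition holds for small $\theta$, and for all $\theta<1/2$ when $\beta>3/8$.

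### 4.3 Divergence above the threshold

**Theorem 3 (Sharpness).** *Let Assumption 1 hold. Fix $\beta\in(1/4,1/2)$, $\theta>1/2$ and $\alpha\in(1/2,\min(\theta,1))$. For large $n$ there are densities $p_n^0$ satisfying Assumption 2 and $\|p_n^0\|_\infty\le H_n(\theta)$ such that, with probability tending to one, the run overshoots perpetually and*

$$\inf_{k\ge0}|\Psi(p_n^k)-\hat\psi_n^{\rm os}|\ge\delta^{\,2-\alpha+o(1)}.$$

*If $\beta(2-\alpha)<1/2$, then $\sqrt n\,\inf_k|\Psi(p_n^k)-\psi_0|\to\infty$ in probability.*

One can choose such an $\alpha$ whenever $\theta\ge1$ or $\beta\le1/3$. In that case no stopping rule gives a $\sqrt n$-consistent estimator, even if it knows $\psi_0$.

### 4.4 Safeguards

One way to avoid overshooting is to stop at a root that an update would pass. Another is to follow the universal least favorable path [9], whose score is the influence function at every point. Up to reparametrization, this path is

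$$q_u\propto \frac{p_n^0}{1-up_n^0},\qquad u<1/\|p_n^0\|_\infty .$$

Indeed, $f=p_n^0/(1-up_n^0)$ satisfies $\partial_u\log f=f$, so $\partial_u\log q_u$ is a positive multiple of $D^*_\Psi(q_u)$.

**Theorem 4 (Bias without Overshooting).** *Let Assumption 1 hold and fix $\beta\in(1/4,1/2)$.*

1. *The densities in Theorem 3 can be chosen so that, for some $c_1>0$ and with probability tending to one, every root passed by the first update has $\Psi\le\psi_0-c_1\delta$.*
2. *There are densities satisfying Assumption 2, with $\|p_n^0\|_\infty=\sqrt L/\delta$, from which the limit of TMLE is efficient but the universal path fails. With probability tending to one, likelihood ascent along that path reaches a root with $\Psi\le\psi_0-\rho\delta/3$.*

**Corollary 1 (Truncation).** *Under Assumptions 1 and 2, start TMLE from the density proportional to $\min(p_n^0,n^{1/4})$. It converges to a root with probability tending to one, and the resulting estimator is efficient.*

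## 5 Proof Overview

Complete proofs are in the appendix. They use no result of [1].

*Proof Sketch of Theorem 1.* We add infinitely many plateaus of nearly equal heights and rapidly decreasing volumes. A positive step raises the leading plateau, and the next step brings it down. The remaining plateaus rise less and escape the descent, so one of them leads the next cycle. The logarithmic gap between the leader and its successor approximately follows the Ricker map $d\mapsto de^{1-d}$ [10]. This map sends $[1/2,3/2]$ into its interior, so the construction needs no tuning to the sample.

*Proof Sketch of Theorem 2.* The first update raises the supremum to at most about $\delta^{-1-\theta}$. Later steps have signed partial sums at most about $\delta^{2-\theta}$. The iterates stay bounded if the product of these quantities is small, which holds for $\theta<1/2$. A local expansion then shows that the score contracts.

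*Proof Sketch of Theorem 3.* One additional plateau makes both estimates tight. After two updates, the construction of Theorem 1 applies.

*Proof Sketch of Theorem 4.* Both safeguards solve the estimating equation by inflating a plateau before the rest of the density has been corrected.

## 6 Discussions

For this parameter, a mild condition on the initial density replaces boundedness of the whole trajectory, and its constant cannot be improved. Our lower bounds are worst-case statements. The initial densities are constructed and discontinuous, and we do not claim that a particular learning algorithm produces them. We leave open the boundary case $\theta=1/2$, whether a smooth initial density can overshoot perpetually, and the behavior of other submodels.

# Appendix

Appendix A contains three lemmas. Appendices B–E prove Theorems 1–4 in order.

## A Proof Preliminaries

**Lemma 1.** *Let $u_0>0$ and $u_{i+1}=u_ie^{t_iu_i}$.*

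*(a) For every $k$, $1/u_k\ge1/u_0-\sum_{i<k}t_i$.*

*(b) If $\sum_{i<k}|t_i|\le\tau\le1/(4u_0)$, then $u_k\le2u_0$ and $|u_k-u_0|\le4\tau u_0^2$.*

*Proof.* Part (a) follows from $e^{-x}\ge1-x$. For (b), induction gives $|\log(u_k/u_0)|\le2\tau u_0\le1/2$. Now use $e^{1/2}<2$ and $|e^x-1|\le2|x|$ for $|x|\le1/2$. □

### A.1 A cascade of plateaus

**Lemma 2.** *Let $K\ge1$ and $0<\gamma\le1$, and let*

$$\tau=\frac{\gamma}{100K^2},\qquad \ell\ge10^4\log(1/\tau),\qquad \ell_j=100^{j-1}\ell .$$

*Let $U,S_1,S_2,\dots$ partition $\mathcal O$, with $\nu(S_j)=e^{-\ell_j}$ and all observations in $U$. Let $f_0>0$ equal a constant $h_j$ on $S_j$, and put $d_j=\log(h_j/h_{j+1})$. Suppose that:*

*(a) $\int_Uf_0(y_0-f_0)\ge\gamma$, $\ \sup_Uf_0\le1/(4\tau)$, and $\int_Uf_0^i\le K$, $\ \mathbb P_nf_0^i\le K$ for $i=1,2,3$;*

*(b) $8\ell/\tau\le h_1\le e^{\ell/100}$;*

*(c) all $d_j>0$, $\ d_1\in[1/2,3/2]$, and $|\log\{\ell_jd_{j+1}/(ed_j)\}|\le0.01$ for all $j$.*

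*Define $\bar f=2f_0$ on $U$ and $\bar f=2e^{\ell_j/50}$ on $S_j$, so that $\int_{U^c}\bar f^2\le e^{-\ell/2}$. Then:*

1. *all steps exist, $\sum_k|s_k|\le\tau$, and $(-1)^kF_k(0)\ge\gamma/4$;*
2. *for $j\ge1$, $f_{2j-2}\le\bar f$ everywhere and $f_{2j-1}\le\bar f$ off $S_j$, while*
$$\int_{S_j}f_{2j-1}\le1/\ell_j,\qquad \int_{S_j}f_{2j-1}^2\ge e^{0.97\ell_j};$$
3. *$f_k$ converges pointwise and in $L^1$ to a positive function $f_\infty$, and $f_{2j}\to f_\infty$ in $L^2$.*

*Proof.* Note that $\ell>4\cdot10^4$. Put $\tau_1=\tau/2$ and $\tau_{j+1}=e^{-\ell_j/10}$. Then $\sum_j\tau_j\le\tau$ and $\sum_{r>j}\tau_r\le2e^{-\ell_j/10}$.

**The contribution of $U$.** Suppose $\sum_{i<k}|s_i|+|s|\le\tau$. By Lemma 1(b), on $U$ both $f_k$ and $f_ke^{sf_k}$ are at most $2f_0$ and within $4\tau f_0^2$ of $f_0$. Hence $y_k\le2K$. Each of $y_k\int_Uf_ke^{sf_k}$ and $\int_Uf_k^2e^{sf_k}$ differs from its value at $k=0$, $s=0$ by at most $12\tau K^2$. Therefore

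$$\gamma/2\le\int_Uf_ke^{sf_k}(y_k-f_k)\le4K^2.\tag{A.1}$$

**Induction hypothesis.** Cycle $j$ consists of steps $2j-2$ and $2j-1$. Let $h_i$, $x_i=\log h_i$ and $d_i=x_i-x_{i+1}$ now denote the values at the start of cycle $j$. We claim:

- (H1) Each cycle $i<j$ had total absolute step length at most $\tau_i$, and left $S_i$ at height at most $e^{\ell_i/50}$.
- (H2) $4\ell_j/\tau_j\le h_j\le e^{\ell_j/100}$.
- (H3) $d_j\in[1/2,3/2]$. For all $i\ge j$, $d_i>0$ and
$$\Big|\log\frac{\ell_id_{i+1}}{ed_i}\Big|\le0.01+\sum_{r<j}\frac{11}{\ell_r}\le0.011 .$$

These hold for $j=1$. Assume them for $j$. Single and double primes denote values after the first and second steps of the cycle. We seek these steps in the intervals $[0,2\ell_j/h_j]$ and $[-2\ell_j/h_j',0]$. Any such pair has total length at most $\tau_j$, so (A.1) applies.

For $i<j$, (H1) and Lemma 1(b) keep the height on $S_i$ at most $2e^{\ell_i/50}$. For $i>j$, the height stays at most $h_je^{2\ell_j}\le e^{3\ell_j}$. Also $y_k\le1/\tau\le e^{\ell/10^4}$. The sets $S_i$ with $i\ne j$ therefore contribute at most

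$$4\sum_ie^{-0.96\ell_i}+2e^{-94\ell_j}\le\gamma/4$$

in absolute value to (1).

Let $h$ be the height on $S_j$ before the step under consideration, and put $W(s)=e^{-\ell_j}h^2e^{sh}$. Since $h\ge1/\tau\ge2y_k$, on either interval we have

$$\gamma/4-W(s)\le F_k(s)\le5K^2-W(s)/2.\tag{A.2}$$

Thus $F_k(s)>0$ if $W(s)\le\tau$, and $F_k(s)<0$ if $W(s)\ge1/\tau$.

**The positive step.** On the first interval, $\log W$ increases from at most $-0.98\ell_j$ to at least $\ell_j$. So the interval contains the zero of $F_{2j-2}$, and

$$a:=s_{2j-2}h_j=\ell_j-2x_j+\xi,\qquad|\xi|\le\log(1/\tau).$$

Since $\log(1/\tau)\le x_j\le\ell_j/100$, we obtain

$$0.97\ell_j\le a\le\ell_j,\qquad x_j'=\ell_j-x_j+\xi\ge0.98\ell_j,\qquad e^{0.97\ell_j}\le e^{-\ell_j}h_j'^2\le e^{\ell_j}.$$

The mass on $S_j$ is now $e^\xi/h_j\le1/\ell_j$.

**The negative step.** On the second interval, $\log W$ increases from at most $-\ell_j$ to at least $0.97\ell_j$. So this interval contains the zero of $F_{2j-1}$. At that zero, $\xi':=-\ell_j+x_j'+x_j''$ satisfies $|\xi'|\le\log(1/\tau)$. Hence $x_j''=x_j-\xi+\xi'\le\ell_j/50$, which proves (H1) for $j+1$.

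**The next leader.** A step $s$ maps a log-height $x$ to $x+se^x$. Therefore

$$x_{j+1}'=x_j-d_j+ae^{-d_j}\in[0.21\ell_j,\,0.62\ell_j].$$

For $x\le x_{j+1}'$,

$$|s_{2j-1}|e^x\le2\ell_je^{-0.36\ell_j}\le1/\ell_j.\tag{A.3}$$

So $x_{j+1}''\in[0.2\ell_j,0.62\ell_j]$, which proves (H2) for $j+1$.

By (H3), all $x_i$ with $i>j$ lie in $[x_{j+1}-9/\ell_j,\,x_{j+1}]$. Put $\lambda=1+ae^{-d_j}$. On this interval the first map has derivative in $[e^{-9/\ell_j}\lambda,\lambda]$. On its image the second map has derivative in $[e^{-2/\ell_j},1]$, by (A.3). Every gap $d_i$ with $i>j$ is thus multiplied by a factor in $[e^{-11/\ell_j}\lambda,\lambda]$. This preserves positivity and gives the ratio bound in (H3). It also gives

$$d_{j+1}''=d_je^{1-d_j}\cdot\frac{a+e^{d_j}}{\ell_j}\,e^{\zeta},\qquad|\zeta|\le0.012 .$$

For $d\in[1/2,3/2]$ we have $de^{1-d}\in[0.82,1]$, and the remaining factor lies in $[0.95,1.02]$. So $d_{j+1}''\in[1/2,3/2]$, and the induction is complete.

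**Conclusion.** The bounds above give statement 2 and $\sum_k|s_k|\le\tau$. For even $k$, (A.1) gives $F_k(0)\ge\gamma/2-\int_{U^c}\bar f^2\ge\gamma/4$. For odd $k$, (A.2) gives $F_k(0)\le-\gamma/4$.

At each point, $f_k$ is bounded in $k$. Hence $\log f_k=\log f_0+\sum_{i<k}s_if_i$ converges. Statement 3 follows from statement 2 and dominated convergence. □

Under Lemma 2 the steps alternate in sign, $Z_k\to\int f_\infty>0$, and $F_{2j}(0)\to\int f_\infty(\mathbb P_nf_\infty-f_\infty)$. This gives all of Definition 2 except its numerical growth bound, which we check in each application.

We will use the gaps

$$\bar d_1=1,\qquad\bar d_{j+1}=e\bar d_j/\ell_j.\tag{A.4}$$

They satisfy (c), and their sum is at most 2.

### A.2 Control of the bulk

Let Assumptions 1 and 2 hold, and take $f_0=p_n^0$. Let $\mathcal E$ be the event that, for $i=1,2$,

$$|(\mathbb P_n-P_0)p_0^i|\le\frac{\log n}{\sqrt n},\qquad|(\mathbb P_n-P_0)(p_0^{i-1}\Delta)|\le\frac{\delta\log n}{\sqrt n},\qquad\mathbb P_n\Delta^2\le\delta^2\log n .$$

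By the Chebyshev and Markov inequalities, $\mathcal E$ has probability $1-O(1/\log n)$. Except in Appendix B, we now work on $\mathcal E$ with $n$ large. The symbols $O$ and $o$ refer to $n\to\infty$. They are uniform in the sample, the initial density and the iteration number.

On $\mathcal E$ we have $\max_i|\Delta(O_i)|\le\delta\sqrt{n\log n}$. As $\beta>1/4$, this is $o(1/\delta)$, and $\mathbb P_n|\Delta|^3=o(1)$. Thus

$$\max_if_0(O_i)=o(1/\delta),\qquad\mathbb P_nf_0^2=\mu+O(\delta),\qquad\mathbb P_nf_0^3=O(1).$$

Put $g=y_0-\Psi(f_0)$, so that $\hat\psi_n^{\rm os}=\Psi(f_0)+2g$. Since $\int\Delta=0$ and $\beta<1/2$,

$$g=-\int(p_0-1)\Delta+o(\delta),\qquad|g|\le(\rho+o(1))\delta,\qquad y_0=\psi_0-g+o(\delta).\tag{A.5}$$

Call $B=\{f_0\le2M\}$ the *bulk*. Off $B$ we have $f_0\le2\Delta$. Hence

$$\int_{B^c}f_0^2\le4\delta^2,\qquad\int_{B^c}f_0\le2\delta^2,\qquad\nu(B^c)\le\delta^2.$$

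Also $\Psi(f_0)=\psi_0+O(\delta)$ and $\int_Bf_0^3=\mu+O(\delta)$. Define

$$T_k=\sum_{i<k}s_i,\qquad Q_k=\sum_{i<k}s_i^2,\qquad E_k=\int_{B^c}f_{k+1}(f_k-y_k),\qquad J_k=\int_{B^c}f_k^2 .$$

The next lemma holds regardless of the size of $\|p_n^0\|_\infty$.

**Lemma 3.** *All steps exist, $T_k^2+Q_k=O(\delta^2)$ and $Z_k=1+O(\delta)$. On $B$ and at the observations,*

$$f_k=f_0+T_kf_0^2+O(\delta^2f_0^3)=(1+o(1))f_0.\tag{A.6}$$

*For all $j,k\ge0$,*

$$\int_Bf_j(y_k-f_k)=g-\sigma^2T_j+O(\delta^2),\tag{A.7}$$

$$E_k=g-\sigma^2T_{k+1}+O(\delta^2),\qquad E_k\ge-O(\delta^2).\tag{A.8}$$

*For $k\ge1$ there is $\lambda_k\in[1/2,2]$ with*

$$\Psi(p_n^k)-\hat\psi_n^{\rm os}=-2E_{k-1}+\lambda_kJ_k+O(\delta^2).\tag{A.9}$$

*Proof.* Put $A^2=4\sigma^{-2}(2\rho^2\sigma^{-2}+3)$. Consider a run of $k$ steps whose last step may be incomplete, meaning only that $\Lambda_{k-1}$ is nondecreasing along it. Suppose that $T_i^2+Q_i\le4A^2\delta^2$ for all $i\le k$. We show that $T=T_k$ and $Q=Q_k$ then satisfy $T^2+Q\le A^2\delta^2$.

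On $B$ and at the observations, $w:=\delta f_0=o(1)$. Lemma 1(a) gives $f_i\le2f_0$ there, so Taylor's theorem yields

$$\frac{f_0}{f_{i+1}}=\frac{f_0}{f_i}-s_if_0+\frac12s_i^2f_0f_i\{1+O(w)\}.$$

Summing gives $f_i=f_0\{1+O(w)\}$. Substituting this and summing again gives $f_0/f_k=1-Tf_0+\frac12Qf_0^2+O(w^3)$. Consequently

$$\log(f_k/f_0)=Tf_0+\tfrac12(T^2-Q)f_0^2+O(w^3),$$

$$f_k=f_0+Tf_0^2+(T^2-\tfrac12Q)f_0^3+O(w^3f_0).$$

Average the first identity over the sample and integrate the second over $B$:

$$\mathbb P_n\log(f_k/f_0)=Ty_0+\tfrac12(T^2-Q)\mu+O(\delta^3),$$

$$\log Z_k\ge\log\int_Bf_k\ge T\Psi(f_0)+(T^2-\tfrac12Q)\mu-\tfrac12T^2\psi_0^2-2\delta^2-O(\delta^3).$$

The terms in $Q$ cancel on subtraction, and the total gain satisfies

$$0\le\sum_{i<k}\Lambda_i(s_i)=\mathbb P_n\log(f_k/f_0)-\log Z_k\le Tg-\tfrac12\sigma^2T^2+3\delta^2.\tag{A.10}$$

These three displays also give $Z_k=1+O(\delta)$.

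The quantity $T^2+Q$ is convex along each step, so the same estimates hold at every intermediate point of the run. At such a point $s$ of step $i$, $-\Lambda_i''(s)$ is the variance of $f_i$ under the tilted density. Thus

$$-\Lambda_i''(s)\ge(1-o(1))\min_z\int_Bf_ie^{sf_i}(f_i-z)^2\ge\sigma^2/2 .$$

Since $s_i\Lambda_i'(s_i)\ge0$, integration by parts gives $\Lambda_i(s_i)\ge\sigma^2s_i^2/4$. Combine this with (A.10) and $Tg\le\sigma^2T^2/4+g^2/\sigma^2$:

$$\tfrac14\sigma^2(T^2+Q)\le g^2/\sigma^2+3\delta^2 .$$

By (A.5), $T^2+Q\le A^2\delta^2$, as claimed.

Now let each step grow continuously from zero in the direction of increasing likelihood. By the claim, $T^2+Q$ never reaches $4A^2\delta^2$. So the likelihood attains its maximum at a finite step, which is unique by the variance bound. By induction the estimates hold for the whole run, and (A.6) follows.

From (A.6), with errors $O(\delta^2)$,

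$$y_k=y_0+\mu T_k,\qquad\int_Bf_j=1+\psi_0T_j,\qquad\int_Bf_jf_k=\Psi(f_0)+\mu(T_j+T_k).$$

These imply (A.7). Taking $j=k+1$ and using $F_k(s_k)=0$ gives the identity in (A.8). The integrand of $E_k$ is negative only where $f_k<y_k=O(1)$, and there $f_{k+1}=O(1)$. This gives the lower bound.

Finally, $\int_{B^c}f_k\le\delta\sqrt{J_k}$ by the Cauchy–Schwarz inequality. Since $Z_k=1+O(\delta)$, we get $Z_k^{-2}=1-2\psi_0T_k+O(\delta^2+\delta\sqrt{J_k})$. Therefore

$$\Psi(p_n^k)=\Psi(f_0)+2\sigma^2T_k+\{1+O(\delta)\}J_k+O(\delta^2+\delta\sqrt{J_k}).$$

The last term is at most $J_k/4+O(\delta^2)$ in absolute value. Substituting (A.8) proves (A.9). □

## B Proof of Theorem 1

Take $K=\|b\|_\infty^3\ge1$ and $\gamma=\min(1,c_0/4)$, and define $\tau$ as in Lemma 2. For large $\ell$, choose disjoint sets $S_j\subset\mathcal O'$ of measures $e^{-\ell_j}$. Put $S=\bigcup_jS_j$ and $U=\mathcal O\setminus S$. Let $f_0=b$ on $U$. On the $S_j$ use the heights determined by $h_1=8\ell/\tau$ and the gaps (A.4). Set $p^0=f_0/\int f_0$.

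As $\ell\to\infty$, we have $\nu(S)\le2e^{-\ell}\to0$ and

$$\|f_0-b\|_r\le(h_1+K)(2e^{-\ell})^{1/r}\to0 .$$

So both approximation requirements hold for large $\ell$, as does condition (b) of Lemma 2. For every sample allowed in the theorem,

$$\int_Uf_0(y_0-f_0)\ge c_0/2-K\nu(S)\ge\gamma$$

once $\ell$ is large. The rest of (a) follows from the choice of $K$. None of these choices depends on the sample.

Lemma 2 now applies. Its second statement gives $Z_k\le3$, so

$$\Psi(p_n^{2j+1})\ge e^{0.97\ell_{j+1}}/9\ge\exp(100^j).\qquad\square$$

## C Proof of Theorem 2

**Boundedness.** By (A.5) and (A.8), $s_0\le(\rho+o(1))\delta/\sigma^2$. Since $f_0\le H_n(\theta)$,

$$f_1\le\delta^{-\theta-o(1)}f_0,\qquad\|f_1\|_\infty\le\delta^{-1-\theta-o(1)},\qquad E_0\le\delta^{2-\theta-o(1)}.\tag{C.1}$$

For $k\ge1$, (A.8) gives

$$\sigma^2(T_k-T_1)=E_0-E_{k-1}+O(\delta^2)\le\delta^{2-\theta-o(1)}.\tag{C.2}$$

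As $\theta<1/2$, we have $(T_k-T_1)\|f_1\|_\infty\le1/2$. Lemma 1(a), started at time 1, gives $f_k\le2f_1$ for all $k\ge1$.

**Convergence.** Fix $n$ and the sample, and write $O_n$ for bounds as $k\to\infty$. The $f_k$ are uniformly bounded, and $s_k\to0$ by Lemma 3. Put $\phi_k=F_k(0)$. If some $\phi_k=0$, the run stays at a root, so assume otherwise. Since $F_k(s_k)=0$,

$$\phi_k=\int(f_{k+1}-f_k)(f_k-y_k),\qquad\phi_{k+1}=\int f_{k+1}\{(y_{k+1}-y_k)-(f_{k+1}-f_k)\}.$$

Here $f_{k+1}-f_k=s_kf_k^2+O_n(s_k^2)$. In particular $\int f_k^2=y_kZ_k-\phi_k=y_kZ_k+O_n(|s_k|)$. Substitution yields

$$\phi_k=s_kV_k+O_n(s_k^2),\qquad\phi_{k+1}=s_k(\hat V_k-V_k)+O_n(s_k^2),$$

where

$$V_k=\int f_k(f_k-y_k)^2,\qquad\hat V_k=Z_k(\mathbb P_nf_k^2-y_k^2).$$

By Lemma 3, $\hat V_k=\sigma^2+o(1)$ and $V_k\ge\sigma^2-o(1)$, uniformly in $k$. Also $\sup_kV_k<\infty$. So for our fixed large $n$, the ratios $\hat V_k/V_k$ lie in a compact subset of $(0,2)$. Hence $\limsup_k|\phi_{k+1}/\phi_k|<1$.

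It follows that $\phi_k$ and $s_k$ decay geometrically. Thus $f_k$ converges uniformly and geometrically, and its normalized limit $p_n^*$ is a root.

**Error.** Write $J=\lim_kJ_k$. Then

$$E_\infty=J-y_\infty\int_{B^c}f_\infty=J+O(\delta\sqrt J).$$

So (A.9) gives $\Psi(p_n^*)-\hat\psi_n^{\rm os}=O(J+\delta^2)$. By (C.1), $J\le4J_1\le\delta^{2-2\theta-o(1)}$.

It remains to show $J=O(\delta^{4/3})$. Suppose $J\ge\delta^{4/3}$. Then $E_\infty\sim J$, and (C.1) and (C.2) give $\sigma^2(T_\infty-T_1)\le-J/2$. Lemma 1(a) implies $f_\infty\le2\sigma^2/J$. Where $f_0\le1/\delta$, we also have $f_\infty\le2f_1=O(f_0)$. Since $\nu\{f_0>1/\delta\}\le4\delta^4$,

$$J=O(\delta^2+\delta^4/J^2)=O(\delta^{4/3}).$$

This proves the error bound. Efficiency under the stated condition follows from that of $\hat\psi_n^{\rm os}$. □

*Proof of Corollary 1.* Once $n^{1/4}\ge2M$, truncation does not increase the distance to $p_0$, and it removes mass at most $2\delta^2$. Fix $\beta'\in(1/4,\beta)$. For large $n$, the normalized density has $L^2$ error at most $n^{-\beta'}$ and supremum at most $2n^{1/4}$. Apply Theorem 2 with $\beta'$ and a sufficiently small $\theta$. □

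## D Proof of Theorem 3

**Construction.** Choose $\alpha'\in(1/2,\alpha)$ and $c\in(\alpha/\theta,1)$. Put

$$b=p_0+\frac{c\delta}{\rho}(1-p_0),\qquad t=\frac{c\rho\delta}{\sigma^2},\qquad H=\frac{\alpha L}{t},\qquad\ell=2\cdot10^4L .$$

Choose disjoint sets with $\nu(S_0)=\delta^2/(LH^2)$ and $\nu(S_j)=e^{-\ell_j}$ for $j\ge1$. Call $S=\bigcup_{j\ge1}S_j$ the *cluster*. Define $f_0=p_n^0$ as follows.

- On $S_0$ it equals $H$.
- On the cluster it has top height $h_1=\alpha'L/t$ and logarithmic gaps $\bar d_j/(\alpha'L)$.
- Elsewhere it equals $zb$, where $z=1+O(\delta^3)$ makes the total mass one.

For large $n$, $f_0$ is positive and $\|f_0\|_\infty=H<H_n(\theta)$. Since $\|b-p_0\|_2=c\delta$ and $\|f_0-b\|_2=o(\delta)$, Assumption 2 holds. By (A.5), $g\sim\sigma^2t$.

Here $B^c=S_0\cup S$. This set contains an observation with probability $O(n\delta^4)=o(1)$. We work on the part of $\mathcal E$ where it contains none.

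The cluster has measure at most $2\delta^{20000}$. It therefore contributes $O(\delta^2)$ to $E_k$ whenever $f_k,f_{k+1}\le\delta^{-2}$ on it.

**The first update.** By (A.8), $s_0\le(1+o(1))t$. Hence $E_0\le\delta^{2-\alpha-o(1)}=o(\delta)$, and (A.8) now gives $s_0\sim t$. Put $R=e^{s_0H}=\delta^{-\alpha+o(1)}$. The contribution of $S_0$ gives

$$E_0\sim R\delta^2/L=\delta^{2-\alpha+o(1)}.$$

**The second update.** By (A.8),

$$E_1=E_0-\sigma^2s_1+O(\delta^2).\tag{D.1}$$

The set $S_0$ contributes $(1+o(1))RE_0e^{s_1RH}$ to $E_1$, and the cluster contributes a positive amount. Since $R\to\infty$, (D.1) forces $s_1<0$.

The cluster's contribution is then $O(\delta^2)$, while $E_1\ge(1-o(1))E_0$. Thus $|s_1|RH\le\log R+o(1)$, and

$$|s_1|\le\delta^{1+\alpha-o(1)}=o(E_0),$$

because $\alpha>1/2$. By (D.1), $E_1\sim E_0$. Consequently $Re^{s_1RH}\to1$, and $f_2\sim H$ on $S_0$.

**Entering the cascade.** On the range of the cluster's log-heights, the map $x\mapsto x+s_0e^x$ has derivative $(1+o(1))\alpha'L$. It raises the heights to $\delta^{-1-\alpha'+o(1)}$. At these heights $|s_1|e^x\le\delta^{\alpha-\alpha'-o(1)}\to0$. So at time 2 the top height is $\delta^{-1-\alpha'+o(1)}$, and the gaps are $(1+o(1))\bar d_j$, uniformly in $j$.

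Apply Lemma 2 to $f_2$, with $U=B\cup S_0$, $\gamma=E_0/2$ and a large constant $K\ge\sigma^2$. Then $\tau=\delta^{2-\alpha+o(1)}$, so $\ell\ge10^4\log(1/\tau)$. We check the hypotheses.

- For (a), (A.7) and (A.8) give $\int_Uf_2(y_2-f_2)=E_1+O(\delta^2)\ge\gamma$. Next, $\sup_Uf_2=\delta^{-1+o(1)}\le1/(4\tau)$ because $\alpha<1$. The moment bounds follow from (A.6) and $\int_{S_0}f_2^3=o(1)$.
- Condition (b) holds because $2-\alpha<1+\alpha'<200$.
- Condition (c) holds by the estimate on the gaps.

Since $s_0>0>s_1$ and $s_2>0$, every update overshoots. As $Z_k=1+O(\delta)$, Lemma 2 gives $\Psi(p_n^{2j+1})\ge e^{0.97\ell_j}/2\ge\exp(100^j)$ for $j\ge1$. So the run overshoots perpetually.

**Every iterate is biased.** For $k\ge2$ we have $|T_k-T_2|\le\tau$. Hence (A.8) gives $E_0/2\le E_{k-1}\le2E_0$ for all $k\ge1$. We now use (A.9).

- For even $k\ge2$, the bound $f_k\le\bar f$ gives $J_k=O(\delta^2)$. So $\Psi(p_n^k)-\hat\psi_n^{\rm os}\le-E_0/2$.
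- For odd $k$, we have $J_1\ge(1-o(1))RE_0$, and $J_k\ge1$ when $k\ge3$. So $\Psi(p_n^k)-\hat\psi_n^{\rm os}\ge E_0$.

At $k=0$ the difference is $-2g$, which has order $\delta\gg E_0$. This proves the lower bound. The last assertion follows because $\hat\psi_n^{\rm os}-\psi_0=O_P(n^{-1/2})$. □

## E Proof of Theorem 4

*Part 1.* Use the construction and event of Appendix D. For $0\le s\le s_0$, put $f=f_0e^{sf_0}$ and $Z=\int f$. Then

$$\mathbb P_nf=y_0+\mu s+O(\delta^2),\qquad1+s\Psi(f_0)\le Z\le Z_1=1+O(\delta).$$

If $f/Z$ is a root, then $\int f^2=Z\,\mathbb P_nf=\psi_0+O(\delta)$. Also $\int_Bf^2\ge\int_Bf_0^2=\psi_0+O(\delta)$. Hence

$$\int_{S_0}f^2=e^{2sH}\delta^2/L=O(\delta),$$

so $s\le(1+o(1))t/(2\alpha)$. By (A.5),

$$\Psi(f/Z)=\frac{\mathbb P_nf}{Z}\le y_0+\sigma^2s+O(\delta^2)\le\psi_0-\Big(1-\frac1{2\alpha}-o(1)\Big)c\rho\delta .$$

The coefficient is bounded away from zero because $\alpha>1/2$.

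*Part 2.* Use the construction of Appendix D with no cluster, $c=1/2$ and $H=\sqrt L/\delta$, keeping $\nu(S_0)=\delta^2/(LH^2)$. Assumption 2 holds, and $H\le H_n(\theta)$ eventually for every $\theta>0$. By Theorem 2, the limit of TMLE is efficient.

With probability tending to one, $\mathcal E$ holds and $S_0$ contains no observation. Then $g\sim\rho\delta/2>0$, so the likelihood along $q_u$ initially increases with $u$. As $u\uparrow1/H$, we have $\mathbb P_nq_u\to0$ and $\Psi(q_u)\to1/\nu(S_0)$. The ascent therefore reaches a root at some $u<1/H=o(\delta)$.

The normalizing integral of $q_u$ is at least one, and $f_0\le2M$ at the observations. At this root, (A.5) gives

$$\Psi(q_u)=\mathbb P_nq_u\le y_0+O(1/H)=\psi_0-\rho\delta/2+o(\delta)\le\psi_0-\rho\delta/3.\qquad\square$$
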